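# Exponentially Accurate Approximation of Collective Properties of Markov Population Models with Analytic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective property of a Markov population model asks whether the fraction of the $N$ agents that satisfy a path specification lies in a given interval. Bortolussi, Lanciani and Nenzi proved that the central limit approximation of its probability has error $o(1)$, for specifications given by timed automata with one clock that is never reset. We construct corrected approximations, with coefficients independent of $N$, whose error at order $k$ is at most $(Ck/N)^{k/2}$, simultaneously for all $k\le cN$ and all intervals. An order proportional to $N$ therefore gives an exponentially small error.

We assume a finite horizon and rate coefficients that are analytic and positive along the fluid trajectory, which includes all mass action models. The initial density must be close to that of the fluid trajectory and have the same support. The specification may be any fixed Borel set of timed paths for which the count is not deterministic, so several clocks and resets are allowed. When the limiting third cumulant is non-zero, the bound is asymptotically attained at every order, up to the value of $C$.

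## 1. Introduction

Requirements on a large network or a population of cells often concern the number of individuals that behave in a certain way. One may ask, for example, that with high probability few nodes are reinfected soon after losing immunity. Exact verification requires the solution of a very large Markov chain, and a common remedy is to replace the chain by a Gaussian process. The computed probability is then compared with a threshold, so the verdict is reliable only if the error is smaller than the distance to that threshold. We determine how this error decreases when higher order corrections are added.

**Related Work.** Our starting point is Theorem 6.1 of Bortolussi, Lanciani and Nenzi [1]. It shows that the Central Limit Approximation (CLA) is asymptotically correct for specifications given by deterministic timed automata with one global clock (1gDTA). It gives no rate, and the gain from higher order corrections is assessed by experiments. Error bounds and clock resets are left open there. Central limit model checking [2] treats global reachability for analytic rates and also proves convergence without a rate. Resets are treated at the fluid level in [3].

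For counting variables with non-degenerate variance, Kurtz's strong approximation [4] yields an error $O(N^{-1/2}\log N)$. Refined mean field approximations [5] expand expectations of smooth observables to order $N^{-2}$. Paul and Pulvirenti [6] expand marginals of mean field systems to any fixed order. Cumulant bounds of fixed order for Vlasov dynamics are proved in [7, 8]. Rubenthaler [9] proves a central limit theorem for measurable path functionals of Bird and Nanbu systems. Thomas and Grima [10] derive formal series for distributions from the system size expansion. We know of no earlier exponentially small error bound for such a series for the probability of a collective property.

**Contributions.** Under the hypotheses of Section 2, which are stronger than the Lipschitz condition of [1], we prove the following.

- The cumulant generating function of the number of satisfying agents has an expansion in $1/N$ with factorial remainder bounds. The constants are the same for all Borel specifications (Theorem 4.1).
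- Unless this number is deterministic, satisfaction probabilities have approximations with error $(Ck/N)^{k/2}$ for all $k\le cN$, and hence with exponentially small error (Theorem 5.1). The positivity of the variance and the necessary aperiodicity are proved, not assumed.
- If the limiting third cumulant is non-zero, the dependence of this bound on both $N$ and $k$ is optimal (Theorem 5.2).
- For 1gDTAs, the coefficients are obtained from linear differential equations that do not involve $N$ (Proposition 5.2).

Several tools are classical. The exponential ansatz goes back to [11], and analytic generating functionals of paths are used for hard spheres in [12]. Our iteration follows the Cauchy–Kovalevskaya scheme of Nirenberg and Nishida [13], stopped after order $N$ steps in the manner of Neishtadt's averaging [14]. The lattice correction is Sheppard's, as in [15]. Passing from generating functions to Edgeworth series is standard at fixed order [16]. The main work here is to obtain estimates uniform in the order and in the size of the automaton, and to bound the characteristic function for arbitrary path properties.

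**Paper Structure.** Sections 2 and 3 define models and properties. Section 4 expands the generating function, and Section 5 treats satisfaction probabilities. Section 6 concludes. Proofs are in the appendix.

## 2. Markov Population Models

An agent has a finite state space $S$ and a finite set $E$ of labelled local transitions, which may be self-loops. We write $s(e)$ for the source of $e\in E$. The vector $X(t)$ counts the $N$ agents by state, and $\|\cdot\|$ is the $\ell^1$ norm.

**Definition 2.1 (Population model).** A model has finitely many global transitions $\tau$. Each consists of local transitions $e_{\tau,1},\dots,e_{\tau,p_\tau}$ and a function $g_\tau\ge0$ on the probability simplex. Every ordered tuple of distinct agents in states $s(e_{\tau,1}),\dots,s(e_{\tau,p_\tau})$ performs these local transitions simultaneously at rate $N^{1-p_\tau}g_\tau(X/N)$.

These are models in the sense of [1], with the number of choices of participants written as an explicit factor of the rate. Let $v_\tau$ be the change in $X$ caused by $\tau$, and put
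$$f_\tau(x)=g_\tau(x)\prod_i x_{s(e_{\tau,i})},\qquad F=\sum_\tau v_\tau f_\tau .$$
Fix $T>0$ and a probability vector $x_0$. The fluid trajectory solves $\Phi'=F(\Phi)$ with $\Phi(0)=x_0$. Our hypotheses are:

- **(H1)** Each $g_\tau$ is Lipschitz and agrees with a real analytic function near $\Phi([0,T])$.
- **(H2)** $g_\tau(\Phi(t))>0$ for all $\tau$ and $0<t\le T$.

The initial state $X(0)=Nx$ is deterministic. We call $(N,x)$ *admissible* if $x$ is a probability vector, $Nx$ has integer entries, and $\operatorname{supp}x\subseteq\operatorname{supp}x_0$.

**Running Example.** In the network epidemic of [1], nodes are susceptible, infected or patched. They are infected externally or by contact, are patched, and lose immunity. Each $g_\tau$ is a positive constant, so (H1) and (H2) hold for every $T$. All nodes start susceptible, so $(N,x_0)$ is admissible for every $N$.

## 3. Individual and Collective Properties

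Let $\Omega$ be the set of paths $\omega=(s_0;(e_1,t_1),\dots,(e_n,t_n))$ of one agent, with $0<t_1<\dots<t_n\le T$.

**Definition 3.1 (Properties).** A *local property* is a Borel set $A\subseteq\Omega$. If $\omega_i$ is the path of agent $i$, we set
$$K=\sum_{i=1}^N\mathbf 1_A(\omega_i),\qquad P^{(N)}(a,b)=\mathbb P\{K/N\in[a,b]\}.$$

Acceptance by a timed automaton, with any number of clocks and resets, is a local property. Indeed, for each sequence of transitions it is a Boolean combination of linear inequalities in the times.

The count may be confined to a sublattice, for instance if agents can satisfy $A$ only in pairs.

**Definition 3.2 (Span).** Let $K^\circ$ be the value of $K$ when no transition fires. The *span* $d$ of $A$ is the greatest common divisor of the values that $K-K^\circ$ takes with positive probability, over all admissible $(N,x)$.

If $d=0$, then $K=K^\circ$ almost surely and nothing needs to be approximated.

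**Example 3.1.** The property "the node is infected within one time unit of losing immunity" uses a clock reset. It has $d=1$, because with positive probability one node satisfies it and no other node moves.

A *monitor* consists of a finite set $Q$, an initial state $q_0$, update maps $Q\times E\to Q$ that are piecewise constant in time, and a set $\mathrm{Acc}\subseteq S\times Q$. Each agent runs its own copy and is accepted if it is in $\mathrm{Acc}$ at time $T$. Every 1gDTA is a monitor.

Let $\mu$ be the empirical distribution of the agents on $S\times Q$, and let $\pi\mu=X/N$ be its marginal on $S$. For $\iota=(\tau,q_1,\dots,q_{p_\tau})$, the vector $\mu$ jumps by $v_\iota/N$ at rate $N\lambda_\iota(\mu,1/N)$. Here $v_\iota=v_\iota(t)$ is the update vector and, with $s_i=s(e_{\tau,i})$,
$$\lambda_\iota(\mu,h)=g_\tau(\pi\mu)\prod_i\Big(\mu(s_i,q_i)-h\,\#\{j<i:(s_j,q_j)=(s_i,q_i)\}\Big).\tag{1}$$

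## 4. Stochastic Approximations

The fluid and central limit approximations describe the first two derivatives at $z=0$ of
$$\Lambda^{(N)}(z)=N^{-1}\log\mathbb E\,e^{zK},\qquad \Lambda^{(N)}(0)=0 .$$
We expand this function on a complex disc that does not shrink with $N$.

**Theorem 4.1.** *Assume (H1). There are $\delta,r,C,N_0>0$, depending only on the model, $x_0$ and $T$, with the following property. For every local property $A$ there are functions $\Lambda_j(z,x)$, $j\ge0$, holomorphic for $|z|<\delta$ and $\|x-x_0\|<r$ and real for real arguments, such that*
$$\Lambda_j(0,x)=0,\qquad|\Lambda_j|\le C^{j+1}j!.$$
*If $N\ge N_0$ and $X(0)=Nx$ with $\|x-x_0\|<r$, then $\mathbb E\,e^{zK}$ has no zeros in $|z|<\delta$, and on this disc*
$$\Big|\Lambda^{(N)}(z)-\sum_{j<k}N^{-j}\Lambda_j(z,x)\Big|\le \frac{C^{k+1}k!}{N^k}\qquad\text{for all }k\ge0.\tag{2}$$

A uniformly chosen agent satisfies $A$ with probability $\partial_z\Lambda^{(N)}(0)$. By Cauchy's estimate, this probability has an expansion with a bound of the form (2). Taking $k$ to be a small multiple of $N$ gives an error $O(e^{-cN})$, uniformly over all local properties.

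## 5. Model Checking Collective Properties

### 5.1 The approximation of order $k$

We omit $x$ from the notation and put $m=\Lambda_0'(0)$ and $\sigma^2=\Lambda_0''(0)$. Theorem 4.1 describes the characteristic function of $K$ near zero. The next result controls the other frequencies.

**Proposition 5.1.** *Assume (H1), (H2) and $d\ge1$. For every $\delta'>0$ there are $r,c,C>0$ such that*
$$|\mathbb E\,e^{\mathrm i\theta K}|\le Ce^{-cN}\qquad(\delta'\le|\theta|\le\pi/d)$$
*for all admissible $(N,x)$ with $\|x-x_0\|<r$. Moreover, $\sigma^2>0$ at $x=x_0$.*

Let $\Lambda_*(z)=\log\frac{dz/2}{\sinh(dz/2)}$. Define polynomials $R_j$ by the following identity of formal series in $\epsilon$:
$$\sum_{j\ge0}\epsilon^jR_j(\zeta)=\exp\Big(\sum_{j\ge0}\epsilon^{2j-2}\Lambda_j(\epsilon\zeta)-\frac{m\zeta}{\epsilon}-\frac{\sigma^2\zeta^2}{2}+\Lambda_*(\epsilon\zeta)\Big).\tag{3}$$
Thus $R_0=1$ and $R_1(\zeta)=\Lambda_1'(0)\zeta+\Lambda_0'''(0)\zeta^3/6$.

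Let $n_-$ and $n_+$ be the smallest and largest points of $K^\circ+d\mathbb Z$ in $[Na,Nb]$. Let $\varphi_\sigma$ be the centred normal density of variance $\sigma^2$. We define
$$\tilde P_k^{(N)}(a,b)=\sum_{j<k}N^{-j/2}\int_{y_-}^{y_+}R_j(-\partial_y)\varphi_\sigma(y)\,dy,\qquad y_\pm=\frac{n_\pm\pm d/2-Nm}{\sqrt N}.$$
If the interval contains no lattice point, we set $\tilde P_k^{(N)}(a,b)=0$.

### 5.2 Error bounds

**Theorem 5.1.** *Assume (H1) and (H2), and let $A$ be a local property with $d\ge1$. There are $r,c,C>0$ such that, for all admissible $(N,x)$ with $\|x-x_0\|<r$ and all integers $1\le k\le cN$,*
$$\mathrm{err}_k^{(N)}:=\sup_{a\le b}\big|P^{(N)}(a,b)-\tilde P^{(N)}_k(a,b)\big|\le\Big(\frac{Ck}{N}\Big)^{k/2}.$$
*For $k=\lfloor cN\rfloor\ge1$, the error is at most $e^{-cN/4}$.*

For a 1gDTA, $m$ and $\sigma^2$ are the parameters of the CLA, by uniqueness of the limit in the central limit theorem. The approximation of [1] then differs from $\tilde P_1^{(N)}$ only through a shift of the endpoints, which changes it by $O(N^{-1/2})$. So, under our hypotheses, the case $k=1$ already gives [1, Theorem 6.1] with the uniform rate $N^{-1/2}$.

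The state properties of [1, Theorem 6.2] count the agents that are in a given set of states at a given time. Since that set is independent of $N$ for large $N$, they are covered in the same way.

**Theorem 5.2.** *In the setting of Theorem 5.1, suppose that $\Lambda_0'''(0)\ne0$ at $x_0$. There is $c'>0$ such that, for every $k\ge1$ and every admissible sequence with $N\to\infty$ and $x\to x_0$,*
$$\liminf N^{k/2}\,\mathrm{err}_k^{(N)}\ge(c'k)^{k/2}.$$

The condition already holds for a binomial count with success probability other than $0$, $1/2$ or $1$.

### 5.3 Computing the coefficients

Suppose that $A$ is given by a monitor. Let $\mu_x(t)$ be the fluid trajectory of (1) started at $x\otimes\delta_{q_0}$. Consider the following problem for a formal power series $\mathcal U(t;z,h,y)$ that vanishes at $z=0$:
$$\partial_t\mathcal U=D_y\mathcal U\cdot\mu_x'-\sum_\iota\lambda_\iota(\mu_x+y,h)\Big(e^{[\mathcal U(y+hv_\iota)-\mathcal U(y)]/h}-1\Big),\qquad \mathcal U(T)=z\,(\mu_x(T)+y)(\mathrm{Acc}).\tag{4}$$

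**Proposition 5.2.** *Assume (H1) and let $x$ be a probability vector close to $x_0$. Give $z$ and $h$ degree 2, and the coordinates of $y$ degree 1. Then (4) is a finite linear system of differential equations for the coefficients of each degree, forced by polynomials in the coefficients of lower degree. The coefficient of $h^j$ in $\mathcal U(0;z,h,0)$ is the Taylor series of $\Lambda_j(z,x)$.*

By (3), $\tilde P_k^{(N)}$ uses only degrees up to $2k+2$. It therefore requires $O(k^{|S||Q|+2})$ equations, none of which involves $N$.

## 6. Conclusion

Under (H1) and (H2), the central limit approximation is the first term of a series that attains exponential accuracy, for any fixed local property with a non-deterministic count. We have not tried to make the constants numerically useful, and they depend on the horizon. In Theorem 5.1 they also depend on $A$, so that theorem does not cover nested formulae whose switching times vary with $N$. For specifications with resets we prove the expansion but give no finite system of differential equations for its coefficients. Finding an efficient replacement is a natural next step.

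## References

1. L. Bortolussi, R. Lanciani, L. Nenzi. Model checking Markov population models by stochastic approximations. arXiv:1711.03826.
2. L. Bortolussi, L. Cardelli, M. Kwiatkowska, L. Laurenti. Central limit model checking. arXiv:1804.08744.
3. L. Bortolussi, R. Lanciani. Fluid model checking of timed properties. arXiv:1506.05909.
4. T. G. Kurtz. Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.* 6 (1978).
5. N. Gast, L. Bortolussi, M. Tribastone. Size expansions of mean field approximation: transient and steady-state analysis. *Perform. Eval.* 129 (2019).
6. T. Paul, M. Pulvirenti. Asymptotic expansion of the mean-field approximation. arXiv:1710.03618.
7. M. Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. arXiv:1912.01366.
8. N. Khoury, P.-E. Jabin. Quantitative estimates for mean-field limits and correlation functions through a duality framework. arXiv:2605.02058.
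9. S. Rubenthaler. Central limit theorem through expansion of the propagation of chaos for Bird and Nanbu systems. arXiv:0901.3476.
10. P. Thomas, R. Grima. Approximate probability distributions of the master equation. *Phys. Rev. E* 92 (2015).
11. R. Kubo, K. Matsuo, K. Kitahara. Fluctuation and relaxation of macrovariables. *J. Stat. Phys.* 9 (1973).
12. T. Bodineau, I. Gallagher, L. Saint-Raymond, S. Simonella. Statistical dynamics of a hard sphere gas: fluctuating Boltzmann equation and large deviations. *Ann. of Math.* 198 (2023).
13. T. Nishida. A note on a theorem of Nirenberg. *J. Differential Geom.* 12 (1977).
14. A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48 (1984).
15. J. Kolassa, P. McCullagh. Edgeworth series for lattice distributions. *Ann. Statist.* 18 (1990).
16. V. Féray, P.-L. Méliot, A. Nikeghbali. *Mod-ϕ Convergence.* Springer, 2016.
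17. R. W. R. Darling, J. R. Norris. Differential equation approximations for Markov chains. *Probab. Surv.* 5 (2008).

## Appendix A. Proofs

The constants $c,C$ may change from line to line, and $p=\max_\tau p_\tau$. We use the following standard bound [17]. For each $\varepsilon>0$ there are $\varepsilon',c,C>0$ such that, from any time $t_0$ and any state with $\|X(t_0)/N-\Phi(t_0)\|\le\varepsilon'$,
$$\mathbb P\Big\{\sup_{t_0\le t\le T}\|X(t)/N-\Phi(t)\|>\varepsilon\Big\}\le Ce^{-cN}.\tag{5}$$
It follows from the exponential martingale inequality and Gronwall's lemma, because $X/N$ has drift $F+O(1/N)$ and makes jumps of size $O(1/N)$ at total rate $O(N)$.

### A.1 Estimates uniform in the monitor

In this subsection all constants depend only on the model, $x_0$ and $T$. In particular, they do not depend on the monitor.

For later use we attach measurable weights $w_\tau(t)\in\mathbb C$ of modulus one to the transitions. Put
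$$\xi(t)=\max_\tau|w_\tau(t)-1|,\qquad\alpha=|z|+\int_0^T\xi .$$
Let $\bar\mu(t)=\Phi(t)\otimes\delta_{q_0}$ and write $\mu=\bar\mu(t)+y$. On $\mathbb C^{S\times Q}$ we use the norm
$$|y|=\|\pi y\|+\gamma\|y\|,$$
where $\gamma\in(0,1]$ is chosen below. Probability vectors with the same marginal are within $2\gamma$ of each other in this norm, however large $Q$ is. Also $|v_\iota|\le4p$.

For a holomorphic function $U(y)$ and $h\in\mathbb C$, define
$$\Delta_\iota U(y)=\int_0^1DU(y+\theta hv_\iota)v_\iota\,d\theta,$$
$$H_t[U](y)=-DU(y)\bar\mu'(t)+\sum_\iota\lambda_\iota(\bar\mu(t)+y,h)\big(w_\tau(t)e^{\Delta_\iota U(y)}-1\big).$$
We solve $\partial_tU+H_t[U]=0$ approximately by the iteration
$$U_0=0,\qquad U_{n+1}(t,y)=z\,(\bar\mu(T)+y)(\mathrm{Acc})+\int_t^TH_s[U_n(s,\cdot)](y)\,ds .$$
Let $V_n=U_{n+1}-U_n$.

**Lemma A.1.** *There are $\rho,\delta,c_0,C>0$ such that the following holds with $\gamma=\rho/16$. If $\alpha<2\delta$, $|y|\le\rho/2$ and $(n+2)|h|\le c_0$, then $V_n$ is holomorphic in $(z,y,h)$ near that point and, for all $t$,*
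$$|V_n|\le C\alpha8^{-n},\qquad\big|H_t[U_{n+1}]-H_t[U_n]\big|\le C\alpha8^{-n}.$$

*Proof. First step: constants.* Choose $r_0\in(0,1]$ so that every $g_\tau$ extends holomorphically beyond the closed complex $r_0$-neighbourhood of $\Phi([0,T])$.

Let $F_t(\mu)=\sum_\iota\lambda_\iota(\mu,0)v_\iota$. Split $v_\iota$ into the contributions of the participants, and in each contribution sum over the monitor states of the other participants. For $\|\pi y\|\le r_0$ this gives $\|F_t(\mu)\|\le C\|\mu\|$ and $\pi F_t(\mu)=F(\pi\mu)$. Therefore
$$|F_t(\bar\mu+y)-\bar\mu'|\le L_0(|y|+\gamma),\tag{6}$$
with $L_0$ independent of $\gamma$. Set
$$L=32(3L_0+1),\qquad\rho=\tfrac12r_0e^{-LT},\qquad\gamma=\rho/16 .$$
For $|y|\le r_0$ we have $\|\mu\|\le1+1/\gamma$. Expanding the product in (1) then gives, for $|h|\le1$,
$$\sum_\iota|\lambda_\iota(\mu,h)|\le C,\qquad\sum_\iota|\lambda_\iota(\mu,h)-\lambda_\iota(\mu,0)|\le C|h|.\tag{7}$$

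*Second step: a Lipschitz bound.* Let $0<\eta\le1/(8p)$, $0<s\le1$, $|y|\le r_0$ and $|h|\le\eta s$. Suppose that $U$ and $\tilde U$ are holomorphic on the ball of radius $s$ about $y$. Suppose also that on this ball their derivatives have norm at most $\eta$, and $V=U-\tilde U$ satisfies $|V|\le M$. We claim that
$$\big|H_t[U](y)-H_t[\tilde U](y)\big|\le\Big(L_0(|y|+\gamma)+B(\xi(t)+\eta)\Big)\frac Ms,\tag{8}$$
with $B$ independent of $\eta$.

Write $e^{\Delta_\iota U}-e^{\Delta_\iota\tilde U}=\theta_\iota\Delta_\iota V$, where $\theta_\iota=1+O(\eta)$. The difference in (8) equals
$$DV(y)\big(F_t(\mu)-\bar\mu'\big)+\sum_\iota\lambda_\iota(\mu,0)\big(\Delta_\iota V-DV(y)v_\iota\big)+\sum_\iota\big(\lambda_\iota(\mu,h)w_\tau\theta_\iota-\lambda_\iota(\mu,0)\big)\Delta_\iota V .$$
Since $|hv_\iota|\le s/2$, Cauchy's estimates give
$$|DV(y)|\le M/s,\qquad|\Delta_\iota V|\le CM/s,\qquad|\Delta_\iota V-DV(y)v_\iota|\le C|h|M/s^2\le C\eta M/s .$$
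With (6) and (7), this proves (8). We now fix $\eta$ so that $B\eta\le\rho$.

*Third step: induction.* Require $64B\delta\le\rho$, and put
$$\varrho(t)=\rho e^{Lt}+32B\int_0^t\xi\ \le\ 2\rho e^{Lt}\le r_0 .$$
For $|y|\le\varrho(t)$, the bracket in (8) is at most $\varrho'(t)/32$, where $\varrho'(t)=L\rho e^{Lt}+32B\xi(t)$. Define
$$\ell_n(t,y,h)=\varrho(t)-|y|-\tfrac\rho4(1-2^{-n})-2(n+1)|h|/\eta .$$
Then $\ell_n\le1$, $\ell_n$ increases with $t$, and $\ell_n-\ell_{n+1}=\rho2^{-n-3}+2|h|/\eta$. We show that $V_n$ is holomorphic in $(z,y,h)$ on $\{\ell_n>0\}$ and satisfies there
$$|V_n|\le B'\alpha8^{-n}/\ell_n.\tag{9}$$
For $n=0$ this follows from (7), and it fixes $B'$.

Assume (9) up to $n$, and take a point with $\ell_{n+1}>0$. Put $s=\ell_n/2$, so that $|h|\le\eta s$. On the ball of radius $s$ about $y$, each $\ell_j$ with $j\le n$ is at least half its value at the centre, and hence at least $\rho2^{-j-4}$. On this ball Cauchy's estimate gives
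$$|DV_j|\le4B'\alpha8^{-j}\ell_j^{-2}\le2^{10}B'\alpha\rho^{-2}2^{-j}.$$
If $2^{12}B'\delta\le\eta\rho^2$, then $DU_n$ and $DU_{n+1}$ have norm at most $\eta$ on the ball. We may thus apply (8) with $M=2B'\alpha8^{-n}/\ell_n$, and obtain
$$\big|H_t[U_{n+1}]-H_t[U_n]\big|\le B'\alpha8^{-n-1}\varrho'(t)/\ell_n^2.\tag{10}$$
This also holds at all later times. Since $\partial_t\ell_n=\varrho'$ almost everywhere, integration over $[t,T]$ yields
$$|V_{n+1}|\le B'\alpha8^{-n-1}/\ell_n\le B'\alpha8^{-n-1}/\ell_{n+1}.$$
The integral preserves holomorphy, so the induction is complete.

Finally let $c_0=\eta\rho/16$. On the set in the statement, $\ell_{n+1}\ge\rho/8$. As $\xi\le2$, the lemma follows from (9) and (10). ∎

Let $n_N=\lfloor c_0N/2\rfloor-2$, and let $U^{(N)}=\sum_{n\le n_N}V_n$, evaluated at $h=1/N$. For a process started at time $t_0$, let $W_t$ be the product of the weights $w_\tau(u)$ over the firings $(\tau,u)$ with $t_0<u\le t$.

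**Lemma A.2.** *After decreasing $\delta$, there are $r,c,N_0>0$ with the following property. Start $N\ge N_0$ agents at time $t_0$, in arbitrary monitor states, with empirical distribution $\mu$ satisfying $\|\pi\mu-\Phi(t_0)\|<r$. If $\alpha<2\delta$ and $K$ is the number of accepted agents, then*
$$\mathbb E\big[W_Te^{zK}\big]=\exp\big(NU^{(N)}(t_0,\mu-\bar\mu(t_0))\big)\,\big(1+O(e^{-cN})\big).\tag{11}$$

*Proof.* Stop the process when $\|X/N-\Phi\|$ first exceeds $\rho/4$. For small $r$, (5) bounds the probability of stopping by $Ce^{-c'N}$. Up to and including the stopping time, $Y_t=\mu(t)-\bar\mu(t)$ satisfies
$$|Y_t|\le\rho/4+2p/N+2\gamma\le\rho/2 .$$

Let $M_t=W_t\exp(NU^{(N)}(t,Y_t))$. A jump $\iota$ multiplies $M_t$ by $w_\tau e^{\Delta_\iota U^{(N)}}$. Between jumps the chain rule holds for almost every $t$, because $U^{(N)}$ is a time integral of locally bounded holomorphic functions of $y$. Hence $M_t$ has drift
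$$NM_t\big(\partial_tU^{(N)}+H_t[U^{(N)}]\big)=NM_t\big(H_t[U_{n_N+1}]-H_t[U_{n_N}]\big).$$
By Lemma A.1, $|U^{(N)}|\le C_1\delta$ for some $C_1\ge2$. If the process is not stopped, then $M_T=W_Te^{zK}$. Dynkin's formula therefore gives
$$\big|\mathbb E[W_Te^{zK}]-M_{t_0}\big|\le Ce^{C_1\delta N}\big(N8^{-n_N}+e^{-c'N}\big).$$
Divide by $|M_{t_0}|\ge e^{-C_1\delta N}$. The constants $C_1,c_0,c'$ do not change when $\delta$ decreases, so a small $\delta$ gives (11). ∎

### A.2 Proof of Theorem 4.1

*From monitors to Borel sets.* Consider the monitor that records the first $l$ local transitions of an agent and, for each, the dyadic interval of length $2^{-l}T$ in which it occurs. These records, together with the final state, define increasing finite $\sigma$-fields that generate the Borel sets of $\Omega$.

Take a mixture, with positive weights, of the laws of all agents for all the countably many pairs $(N,x)$. Under this measure, $A$ is a limit of sets $A_l$ accepted by monitors. For every $(N,x)$, the corresponding counts converge to $K$ in probability.

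Take $w\equiv1$, $t_0=0$, $y=(x-x_0)\otimes\delta_{q_0}$ and $r\le\rho/4$. The functions $V_n(z,x,h)$ associated with $A_l$ are holomorphic on
$$|z|<\delta,\qquad\|x-x_0\|<r,\qquad|h|<c_0/(n+2).$$
They are bounded there by $C8^{-n}$, uniformly in $l$. They vanish at $z=0$ and are real for real arguments. By Montel's theorem and a diagonal argument they converge, for all $n$, along a subsequence of $l$. We denote the limits again by $V_n$.

For fixed $N$, (11) passes to the limit. Thus $\mathbb E\,e^{zK}\neq0$ for $N\ge N_0$, and
$$\Lambda^{(N)}(z)=\sum_{n\le n_N}V_n(z,x,1/N)+O(e^{-cN}).\tag{12}$$

*Expansion.* Write $V_n=\sum_jV_{n,j}h^j$, so that $|V_{n,j}|\le C8^{-n}((n+2)/c_0)^j$. Define $\Lambda_j=\sum_nV_{n,j}$. The bound on $\Lambda_j$ follows from
$$\sum_n8^{-n}(n+2)^j\le j!\sum_n8^{-n}e^{n+2}\le Cj!.\tag{13}$$
Let $u_n=(n+2)/(c_0N)$. If $n\le n_N$, then $u_n\le1/2$, and truncating $V_n(z,x,1/N)$ before order $k$ costs at most $2C8^{-n}u_n^k$. If $n>n_N$, then $u_n>1/2$, and
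$$\sum_{j<k}|V_{n,j}|N^{-j}\le2C8^{-n}(2u_n)^k .$$
Sum these bounds using (13), and use $e^{-cN}\le k!/(cN)^k$ in (12). This proves (2). ∎

The same approximation gives a statement that we need next.

**Lemma A.3.** *Start $N\ge N_0$ agents at time $t_0$ with $\|X(t_0)/N-\Phi(t_0)\|<r$, and suppose that $\int\xi\le\delta$. For any Borel sets $A_1,\dots,A_N$ of paths after $t_0$, the function $\mathbb E[W_T\exp(z\sum_i\mathbf 1_{A_i}(\omega_i))]$ has no zeros in $|z|<\delta$.*

*Proof.* Approximate the sets $A_i$ using monitors that also store the index $i$. By (11), the approximating functions have modulus at least $\frac12e^{-C_1\delta N}$. This bound passes to the limit. ∎

### A.3 Proof of Proposition 5.1

From now on constants may depend on $A$.

*The limit agent.* Let $S'$ be the smallest set that contains $\operatorname{supp}x_0$ and contains the targets of every $\tau$ whose sources all lie in $S'$. Neither the agents nor $\Phi$ leave $S'$. Discard the other states, the global transitions with a source outside $S'$, and the local transitions that are then unused.

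If $s$ is a target of $\tau$, then $\Phi_s'\ge-C\Phi_s+f_\tau(\Phi)$, and always $\Phi_s'\ge-C\Phi_s$. Induction along the construction of $S'$, using (H2), shows that all $\Phi_s(t)$ and all $f_\tau(\Phi(t))$ are positive for $0<t\le T$.

The *limit agent*, when in state $s(e)$, performs $e$ at rate
$$q_e(t)=\sum_{(\tau,i):\,e_{\tau,i}=e}g_\tau(\Phi(t))\prod_{j\ne i}\Phi_{s(e_{\tau,j})}(t).$$
These rates are bounded, and positive for $t>0$.

On paths starting in $\operatorname{supp}x_0$, let $\nu$ be counting measure on $(s_0,e_1,\dots,e_n)$ times Lebesgue measure on the jump times. The law of the limit agent with initial distribution $x_0$ is equivalent to $\nu$. Each agent of an admissible finite system has bounded jump intensities, so its law is absolutely continuous with respect to $\nu$.

Fix $\theta_0$ with $d\theta_0\notin2\pi\mathbb Z$. By compactness, it suffices to prove the exponential bound for $\theta$ near $\theta_0$ and $x$ near $x_0$.

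The *exchange at time $t$* swaps the parts after $t$ of two paths if they are in the same state at $t$, and otherwise does nothing. Let $\Gamma_t(\omega,\omega')$ be the resulting change in $\mathbf 1_A(\omega)+\mathbf 1_A(\omega')$. There are two cases.

**Case 1: for some $t\in(0,T)$, $e^{\mathrm i\theta_0\Gamma_t}\ne1$ on a set of positive $\nu\otimes\nu$ measure.**

Choose $s,s'\in\operatorname{supp}x_0$ and an integer $j$ with $e^{\mathrm i\theta_0j}\ne1$, such that independent limit agents started at $s,s'$ have $\Gamma_t=j$ with probability $\beta>0$. For a small $\varepsilon>0$, tag $n=\lfloor\varepsilon N\rfloor$ disjoint pairs of agents with initial states $s,s'$.

The exchanges within these pairs are commuting involutions. Each preserves the law of the system, by the Markov property and the symmetry of the rates. Averaging over all subsets of exchanges gives
$$|\mathbb E\,e^{\mathrm i\theta K}|\le\mathbb E\prod_{\text{pairs}}|\cos(\theta\Gamma_t/2)|.\tag{14}$$

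Let $\zeta$ be the first time at which $\|X/N-\Phi\|>\varepsilon$, and let $N\ge1/\varepsilon$. Firings with at least two tagged participants have total rate at most $Cn^2/N\le C\varepsilon n$. Before $\zeta$, a tagged agent in state $s(e)$ performs $e$ as the only tagged participant at a rate $\hat q_e=q_e(t)+O(\varepsilon)$.

Give each tagged agent a shadow with the same initial state. While their paths agree and before $\zeta$, the shadow copies a firing of the latter kind with probability $\min(1,q_e/\hat q_e)$. It also performs $e$ alone at rate $(q_e-\hat q_e)_+$, and it copies no other firing. Afterwards it moves on its own at rates $q_e$.

In the joint filtration every shadow has intensities $q_e$, and no two shadows jump together. The shadows are therefore independent limit agents.

Before $\zeta$, new disagreements occur at total rate at most $C\varepsilon n$, and each affects at most $p$ agents. Their number is thus dominated by a Poisson variable of mean $C\varepsilon nT$. Choose $\varepsilon$ with $pC\varepsilon T<\beta/8$, and then take $x$ close enough to $x_0$ for (5). By Chernoff bounds and (5), outside an event of probability $Ce^{-cN}$:

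- at least $3\beta n/4$ pairs of shadows have $\Gamma_t=j$;
- at most $\beta n/4$ tagged pairs differ from their shadows.

Hence (14) is at most $|\cos(\theta j/2)|^{\beta n/2}+Ce^{-cN}$. This is exponentially small, uniformly for $\theta$ near $\theta_0$.

**Case 2: for every $t\in(0,T)$, $e^{\mathrm i\theta_0\Gamma_t}=1$ almost everywhere.**

*Factorisation.* Put $\chi=e^{\mathrm i\theta_0\mathbf 1_A}$. Let $\Omega_{s,t}$ be the set of paths that end in $s$ and make all their jumps before $t$. It has finite positive $\nu$-measure for $t>0$. Write $\omega(e,u)$ for $\omega$ followed by the jump $(e,u)$.

Apply the hypothesis to the pair $\omega(e,u),\omega'$. It gives
$$\frac{\chi(\omega(e,u))}{\chi(\omega)}=\frac{\chi(\omega'(e,u))}{\chi(\omega')}$$
for almost all $\omega,\omega'\in\Omega_{s(e),t}$ and $u>t$. Take the union over rational $t$ and apply Fubini's theorem. For almost every $u$, the ratio is almost everywhere constant on $\Omega_{s(e),u}$.

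Call this constant $\psi_e(u)$, and put $\psi_e(u)=1$ for the exceptional $u$. The function $\psi_e$ is measurable, since it is almost everywhere the average of the ratio. Its values lie in $\{1,e^{\pm\mathrm i\theta_0}\}$. Telescoping over prefixes gives
$$\chi(\omega)=\chi(s_0)\prod_i\psi_{e_i}(t_i)\qquad\nu\text{-almost everywhere},$$
where $s_0$ denotes the path without jumps. Set $w_\tau=\prod_i\psi_{e_{\tau,i}}$. In every admissible system, almost surely,
$$e^{\mathrm i\theta_0(K-K^\circ)}=\prod_{\text{firings }(\tau,u)}w_\tau(u).\tag{15}$$

If $\xi=\max_\tau|w_\tau-1|$ vanished almost everywhere, (15) would imply $d\theta_0\in2\pi\mathbb Z$. So $t_*=\operatorname{ess\,sup}\{t:\xi(t)>0\}$ is positive.

Let $t_0=t_*-\varepsilon$, with $0<\varepsilon<\min(t_*/2,\delta/2,r)$, and redefine $w=1$ outside $(t_0,t_*]$. Then $\alpha_0=\int\xi$ lies in $(0,2\varepsilon]$. Let $\mathcal F_{t_0}$ be the history up to $t_0$, and put
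$$G(z)=\mathbb E[W_Te^{zK}\mid\mathcal F_{t_0}].$$
By (15),
$$|\mathbb E\,e^{\mathrm i\theta K}|\le\mathbb E\,|G(\mathrm i(\theta-\theta_0))|.\tag{16}$$
We bound $G$ on the event $\mathcal E=\{\|X(t_0)/N-\Phi(t_0)\|\le\varepsilon\}$.

*Decay at $z=0$.* Use the monitor with one state, and $z=0$. All $U_n$ vanish for $t\ge t_*$. Integrating the second bound of Lemma A.1 over $[t_0,t_*]$ gives
$$\sum_{1\le n\le n_N}|V_n(t_0,y)|\le C\varepsilon\alpha_0 .$$
Also, for $y=X(t_0)/N-\Phi(t_0)$,
$$V_0(t_0,y)=\int_{t_0}^{t_*}\sum_\tau f_\tau(\Phi(t))(w_\tau(t)-1)\,dt+O\big(\alpha_0(\varepsilon+1/N)\big).$$
The weights take finitely many values on the unit circle, and the $f_\tau(\Phi)$ are bounded below on $[t_*/2,T]$. So the integral has real part at most $-c\alpha_0$, with $c$ independent of $\varepsilon$. Fix $\varepsilon$ small. By Lemma A.2, there is $c_2>0$ such that $|G(0)|\le e^{-c_2N}$ on $\mathcal E$ for large $N$.

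*Decay near $z=0$.* Given $\mathcal F_{t_0}$, each agent satisfies $A$ exactly when its future belongs to a Borel set determined by its past. By Lemma A.3, $G$ has no zeros in $|z|<\delta$ on $\mathcal E$. Moreover, $|G(z)|\le e^{N|z|}$.

Let $\delta_1=\min(\delta,c_2/6)$. The function $\delta_1-N^{-1}\log|G|$ is harmonic and non-negative on $|z|<\delta_1$, and it is at least $c_2$ at zero. By Harnack's inequality it is at least $c_2/3$ on $|z|\le\delta_1/2$. There we obtain $|G|\le e^{-c_2N/6}$.

Outside $\mathcal E$, we use $|G|\le1$ on the imaginary axis. Now (5) and (16) complete Case 2.

*Positivity of the variance.* We use Marcinkiewicz's classical argument. Along an admissible sequence with $x\to x_0$, the functions $\Lambda^{(N)}$ converge to $\Lambda_0=\Lambda_0(\cdot,x_0)$. Hence $\operatorname{Re}\Lambda_0(z)\le\Lambda_0(\operatorname{Re}z)$. The bound just proved gives $\operatorname{Re}\Lambda_0(\mathrm i\theta)<0$ for small $\theta\ne0$, so $\Lambda_0$ is not linear.

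Let $\kappa z^l$ be its first non-zero Taylor term with $l\ge2$. By scaling, $\operatorname{Re}(\kappa z^l)\le\kappa(\operatorname{Re}z)^l$ for all $z$. If $l\ge3$, some non-real $z$ of modulus one has $\kappa z^l=|\kappa|$, which contradicts this inequality. Thus $l=2$, and taking $z=\mathrm i$ gives $\kappa>0$. ∎

### A.4 Proof of Theorem 5.1

Decrease $r$ so that $\sigma^2$ is bounded below. If the interval contains no lattice point, both probabilities are zero. Otherwise we use the identity
$$\int_{n-d/2}^{n+d/2}e^{-\mathrm i\theta y}\,dy=d\,e^{-\mathrm i\theta n}e^{-\Lambda_*(\mathrm i\theta)}.$$
Fourier inversion on $K^\circ+d\mathbb Z$, with $\theta=u/\sqrt N$, gives
$$P^{(N)}(a,b)-\tilde P_k^{(N)}(a,b)=\frac1{2\pi}\int_{\mathbb R}\big(\hat p(u)-\hat p_k(u)\big)\int_{y_-}^{y_+}e^{-\mathrm iuy}\,dy\,du,$$
where
$$\hat p(u)=\mathbf 1_{\{|u|\le\pi\sqrt N/d\}}\,e^{\Lambda_*(\mathrm iu/\sqrt N)}\,\mathbb E\,e^{\mathrm iu(K-Nm)/\sqrt N},\qquad\hat p_k(u)=e^{-\sigma^2u^2/2}\sum_{j<k}N^{-j/2}R_j(\mathrm iu).$$
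The inner integral has modulus at most $2/|u|$. Consequently,
$$\mathrm{err}_k^{(N)}\le\frac1\pi\int_{\mathbb R}\frac{|\hat p(u)-\hat p_k(u)|}{|u|}\,du.\tag{17}$$

*Bounds uniform in $k$.* Let $\Theta(u,\epsilon)$ be the exponent in (3) at $\zeta=\mathrm iu$, with the sum restricted to $j\le k$. Its singularity at $\epsilon=0$ is removable. The Taylor coefficients of $e^\Theta$ in $\epsilon$ up to order $k$ are the $R_j(\mathrm iu)$.

Let $c_1\le\min(\delta,1/d)/2$ be small, and take a complex $\epsilon$ with $|\epsilon|\le c_1/(|u|+\sqrt k)$. Schwarz's lemma gives $|\Lambda_j(z)|\le C^{j+1}j!\,|z|/\delta$, and $j!\le k^{j-1}$ for $1\le j\le k$. Hence
$$|\Theta|\le C|u\epsilon|\Big(1+u^2+\sum_{j=1}^k(Ck|\epsilon|^2)^{j-1}\Big)\le\min(1,|u|)\frac{\sigma^2(1+u^2)}8,$$
provided $c_1$ is small enough, independently of $k$. It follows that
$$|e^\Theta-1|\le C\min(1,|u|)\,e^{\sigma^2u^2/4}.\tag{18}$$

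Assume $N\ge N_0$ and $k\le c_1^2N/16$, and put
$$\vartheta=\frac{|u|+\sqrt k}{c_1\sqrt N}.$$
By (18) and Cauchy's estimate, the Taylor term of $e^\Theta$ of order $j\ge1$, evaluated at $\epsilon=N^{-1/2}$, has modulus at most $C|u|e^{\sigma^2u^2/4}\vartheta^j$.

*The region $\vartheta\le1/2$.* Here
$$\hat p(u)=\exp\big(-\sigma^2u^2/2+\Theta(u,N^{-1/2})+\mathcal R\big),$$
where $\mathcal R$ is $N$ times the remainder in (2) at order $k+1$. By Schwarz's lemma,
$$|\mathcal R|\le\frac{|u|}{\sqrt N}\Big(\frac{C_2k}N\Big)^k,$$
with $C_2$ independent of $c_1$. If $c_1\le1/C_2$, this is at most $\min(1,|u|)\vartheta^k$. Using (18) and summing the Taylor tail, we get
$$|\hat p-\hat p_k|\le C|u|e^{-\sigma^2u^2/4}\vartheta^k .$$

*The region $\vartheta>1/2$.* Here $|u|\ge c_1\sqrt N/4\ge1$ and $\sum_{j<k}\vartheta^j\le2(2\vartheta)^k$. Thus
$$|\hat p_k|\le C|u|e^{-\sigma^2u^2/4}(2\vartheta)^k .$$
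Apply Proposition 5.1 with $\delta'=c_1/4$, decreasing $r$ if necessary. Since $e^{\Lambda_*(\mathrm i\theta)}\le\pi/2$ for $|\theta|\le\pi/d$, the contribution of $\hat p$ to (17) from this region is $O(e^{-cN})$.

Combining the two regions,
$$\mathrm{err}_k^{(N)}\le Ce^{-cN}+C\Big(\frac2{c_1\sqrt N}\Big)^k\int_{\mathbb R}e^{-\sigma^2u^2/4}(|u|+\sqrt k)^k\,du .$$
The integral is at most $(Ck)^{k/2}$, because $(|u|+\sqrt k)^k\le k^{k/2}e^{\sqrt k|u|}$. Also $e^{-cN}\le(k/(2cN))^{k/2}$. This proves the bound $(Ck/N)^{k/2}$.

Choose the constant $c$ of the theorem at most $\min(c_1^2/16,\,1/N_0,\,1/(eC))$. For $k=\lfloor cN\rfloor\ge1$, the bound is then at most $e^{-k/2}\le e^{-cN/4}$. ∎

### A.5 Proof of Theorem 5.2

Fix $k$. By Theorem 5.1 at order $k+1$, uniformly in $a$ and $b$,
$$N^{k/2}\big(P^{(N)}-\tilde P_k^{(N)}\big)=\int_{y_-}^{y_+}R_k(-\partial_y)\varphi_\sigma\,dy+O(N^{-1/2}).$$
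The coefficients are continuous in $x$. The endpoints can be chosen so that $y_-\to-\infty$ and $y_+$ tends to any given real number. Hence the lower limit in the theorem is at least $\sup|G_k|$, where
$$G_k(y)=\int_{-\infty}^yR_k(-\partial)\varphi_\sigma$$
is computed at $x_0$.

By (3), $R_k(0)=0$, and $R_k$ has degree $3k$ with leading coefficient $(\Lambda_0'''(0)/6)^k/k!$. So $G_k/\varphi_\sigma$ is a polynomial of degree $3k-1$ whose leading coefficient has modulus at least $c^k/k!$.

By Chebyshev's extremal theorem, a monic polynomial of degree $3k-1$ has modulus at least $2(\sqrt k/2)^{3k-1}$ somewhere in $[-\sqrt k,\sqrt k]$. On that interval $\varphi_\sigma\ge c^k$. Therefore
$$\sup|G_k|\ge c^kk^{(3k-1)/2}/k!\ge(c'k)^{k/2}.\qquad∎$$

### A.6 Proof of Proposition 5.2

The only terms of (4) that lower the degree are $D_y\mathcal U\cdot\mu_x'$ and $-\sum_\iota\lambda_\iota(\mu_x,0)D_y\mathcal U\cdot v_\iota$. They cancel by the fluid equation. The remaining linear terms preserve or raise the degree.

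A difference quotient lowers the degree by at most one, and all its terms have degree at least two because they contain $z$. So a nonlinear term of degree $n$ involves only coefficients of degree less than $n$. This proves the triangular structure, and with it the uniqueness of the formal solution.

Now take $w\equiv1$ in Section A.1, and put
$$\mathcal U_n(t,y)=U_n(t,\mu_x(t)-\bar\mu(t)+y).$$
For $x$ close to $x_0$, we have $|\mu_x-\bar\mu|\le3\rho/8$. The function $\mathcal U_{n+1}$ satisfies (4) up to the residual $H_t[U_{n+1}]-H_t[U_n]$.

By Lemma A.1 and Cauchy's estimates, each fixed Taylor coefficient of order $j$ in $h$, both of this residual and of $\mathcal U_{n+1}-\mathcal U_n$, is $O(8^{-n}(n+2)^j)$ uniformly in $t$. The Taylor series of $\mathcal U_n$ therefore converge coefficientwise to the formal solution of (4).

At $t=0$ and $y=0$, the coefficient of $h^j$ in the limit is $\sum_nV_{n,j}$. This is $\Lambda_j$ as constructed in Section A.2, where we may take $A_l=A$ for every $l$. ∎
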